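# SPHERICAL CODES AS SHELLS OF A SINGLE LATTICE

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* A sphere packing in $\mathbf R^n$ produces spherical codes, its *shells*: one draws a sphere with any centre and radius, and keeps *all* centres of the packing that lie on it. We ask which codes arise in this way, and what their asymptotic bound is in the sense of Manin and Marcolli.

For a periodic packing in dimension $n\ge 2$, we prove that every code in $S^{n-1}$ is a limit of shells of the same cardinality if and only if the period lattice is similar to an integral lattice. Hence the shells of the lattices $\mathbf Z^n$ have the same asymptotic bound as all spherical codes. It also follows that a sphere can meet $\mathbf Z^3$ in exactly $N$ points in general position, for every $N$, which answers a question of Maehara. If instead the centre is kept at the origin and the integral lattice varies, the shells approximate every antipodal code.

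## 1. Introduction: notation and summary

**1.1. Spherical codes and their code points.** A *spherical code* is a finite non-empty set $X\subset S^{n-1}\subset\mathbf R^n$. If $\operatorname{card}X\ge2$, let $\varphi_X$ be the least angle between two of its points. The *code point* of $X$ is

$$(R,\varphi)=\Big(\frac1n\log_2\operatorname{card}X,\ \varphi_X\Big)\in\mathbf R_+\times[0,\pi].$$

The largest cardinality of a code in $S^{n-1}$ with $\varphi_X\ge\varphi$ is denoted by $M(n,\varphi)$.

The definitions of [ManMar18], sec. 2.1, make sense for any class $\mathcal C$ of codes. Let $\mathcal P(\mathcal C)$ be the set of its code points, $\mathcal A(\mathcal C)$ the set of their accumulation points, and $\mathcal U(\mathcal C)$ the interior of $\mathcal A(\mathcal C)$. The *asymptotic bound* of $\mathcal C$ is

$$\alpha_{\mathcal C}(\varphi):=\sup\{R\mid (R,\varphi)\in\mathcal U(\mathcal C)\},\qquad \sup\emptyset:=0 .$$

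For the class of all codes we write $\mathcal P,\mathcal A,\mathcal U,\alpha$.

**1.2. Shells of sphere packings.** We identify a packing with its set of centres. A *periodic packing* is thus a set $\Pi=S+\Lambda$, where $\Lambda\subset\mathbf R^n$ is a lattice of full rank and $S$ is finite and non-empty. A lattice is *integral* if all scalar products of its vectors are integers.

**1.2.1. Definition.** *a) The shell of $\Pi$ with centre $x_0\in\mathbf R^n$ and radius $u>0$ is*

$$X(\Pi,x_0,u):=\{(x-x_0)/u\mid x\in\Pi,\ |x-x_0|=u\}\subset S^{n-1}.$$

*A shell of a lattice is central if $x_0=0$.*

*b) The packing $\Pi=S+\Lambda$ is arithmetic if $\Lambda$ is similar to an integral lattice. No condition is put on $S$.*

*c) Two codes in $S^{n-1}$ are $\varepsilon$-close if some bijection between them moves each point by less than $\varepsilon$.*

Any two period lattices of $\Pi$ are commensurable, so b) depends only on $\Pi$. Every densest lattice packing is perfect and therefore arithmetic ([Mar03], Chapter 3).

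Shells are the first of three constructions of codes from packings listed in [ManMar18], sec. 3.1. That paper proposes to locate the codes coming from optimal packings relative to the asymptotic bound, and it considers wrapped codes from this point of view.

We ask the question for shells: *which codes, and which code points, come from the shells of a given packing?* The difficulty is that no point of a shell may be discarded. A sphere has only $n+1$ parameters, whereas a code has arbitrarily many points.

**1.3. Results.** The answer depends on the arithmetic of the packing, and its density plays no role.

**1.3.1. Theorem.** *Let $\Pi\subset\mathbf R^n$, $n\ge2$, be a periodic packing.*

*a) If $\Pi$ is arithmetic, then for every code $X\subset S^{n-1}$ and every $\varepsilon>0$, some shell of $\Pi$ is $\varepsilon$-close to $X$.*

*b) If $\Pi$ is not arithmetic, then there is $C=C(\Pi)$ such that every shell with minimal angle $\varphi$ has at most $C\varphi^{-(n-2)}$ points.*

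The covering argument gives $M(n,\varphi)\ge c_n\varphi^{-(n-1)}$ with $c_n>0$. So the conclusion of a) holds *if and only if* $\Pi$ is arithmetic. For example, some sphere meets $\mathbf Z^3$ in exactly twelve points, and these form an almost regular icosahedron.

The shells counted by the theta series of a lattice are the central ones. They are *antipodal*, that is, $X=-X$. If the lattice may vary, this is the only restriction.

**1.3.2. Theorem.** *For every antipodal code $X\subset S^{n-1}$, $n\ge2$, and every $\varepsilon>0$, some central shell of some integral lattice in $\mathbf R^n$ is $\varepsilon$-close to $X$.*

**1.3.3. Corollary.** *Choose a periodic packing $\Pi_n\subset\mathbf R^n$ for each $n\ge2$, and let $\mathcal C$ be the class of their shells.*

*a) If all $\Pi_n$ are arithmetic, then $\mathcal A(\mathcal C)=\mathcal A$, $\mathcal U(\mathcal C)=\mathcal U$ and $\alpha_{\mathcal C}=\alpha$.*

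*b) If each $\Pi_n$ is a lattice whose Gram coefficients $g_{ij}$, $i\le j$, are linearly independent over $\mathbf Q$, then $\alpha_{\mathcal C}=0$.*

*Moreover, central shells of integral lattices have the same asymptotic bound as antipodal codes.*

For a packing by balls of radius $\rho$, the angle $2\arcsin(\rho/u)$ that appears in [ManMar18], sec. 3.1.1, is in general only a lower bound for the minimal angle of a shell. Our shells have very large radii, which we do not estimate, and their minimal angles far exceed this bound. The results give no new numerical bound for $\alpha$, for kissing numbers or for packing densities.

**1.4. Lattice points on spheres: earlier work.** Schinzel [Sch58] found, for every $N$, a circle through exactly $N$ points of $\mathbf Z^2$. Kulikowski [Ku59] deduced the same for spheres, with the $N$ points lying in one plane. Maehara showed that for $N>n$ a sphere can meet $\mathbf Z^n$ in exactly $N$ points which span the space (see [BanMie12], Theorem 4.1).

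Bannai and Miezaki [BanMie12] extended the results of Schinzel and Kulikowski to all integral lattices, again with coplanar points. Their Remark 1.1 records some planar cases of Theorem 1.3.1 b), due to Maehara.

These existence theorems prescribe the number of points, but not their positions. Problem 4.1 of [BanMie12] asks for spanning points in an arbitrary integral lattice. Problem 4.2, due to Maehara, asks for points in general position in $\mathbf Z^3$, and the same question is then raised for all integral lattices. We know of no earlier solution. Since general position is an open condition, Theorem 1.3.1 a) answers all three questions.

**1.4.1. Corollary.** *For every integral lattice $\Lambda\subset\mathbf R^n$, $n\ge2$, and every $N\ge1$, there is a sphere containing exactly $N$ points of $\Lambda$, no $n+1$ of which lie in a hyperplane.*

Similarly, every probability measure on $S^{n-1}$ is a weak limit of uniform measures on shells of $\mathbf Z^n$. Moving the centre is essential here. Kurlberg and Wigman [KurWi17] showed that central shells of $\mathbf Z^2$ do not even give all measures having the symmetries of the square. For codes obtained as *subsets* of central shells, see for instance [GanOst24].

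**1.5. Plan of the paper.** For $n\ge3$ we choose the centre so that a congruence confines the lattice points of the sphere to a small number of parallel circles. The squared radii of these circles are linear polynomials in two parameters. We then arrange that $N$ of the circles carry one lattice point each, in a prescribed direction, and that the others carry none.

Section 2 proves the necessary statement about linear polynomials. Section 3 constructs the spheres and proves the results of sec. 1.3.

Several ingredients are borrowed.

- The selection of lattice points by a congruence on the centre goes back to [Sch58]. Products of primes with prescribed arguments are used in [Cil93] and [KurWi17].
- Jakobson [Ja97] and McGrath [McG22] study spheres in $\mathbf R^3$ on which many chosen parallel circles contain integer points.
- The use of a second moment to pick one element from each of several "bins" occurs in [BaFrMa16] and [McG22].
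- The transference method is that of Green and Tao [GrTa08], in the form of Conlon, Fox and Zhao [CoFoZh14], [CoFoZh15]. Related methods produce simultaneous norm values of linear polynomials in [BrMaSk14].

## 2. Simultaneous norm values of linear polynomials

**2.1. Primes in sectors.** Let $K\subset\mathbf C$ be an imaginary quadratic field and $\mathcal O$ its ring of integers. A *norm* is an integer $|\zeta|^2$ with $\zeta\in\mathcal O$. By a *prime element* we mean $\varpi\in\mathcal O$ such that $|\varpi|^2$ is a rational prime. There are at most six units, each of order dividing $12$. So a prime is the norm of at most twelve elements.

We use Hecke's theorem [He20] in the following form. Fix an integer $G\ge1$, a class $\gamma\in(\mathcal O/G)^\times$ and an arc $I\subset\mathbf R/2\pi\mathbf Z$ of length $|I|>0$. The number of prime elements with $|\varpi|^2\le Y$, $\varpi\equiv\gamma \bmod G$ and $\arg\varpi\in I$ is

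$$(1+o(1))\,\frac{c_K\,|I|}{\operatorname{card}(\mathcal O/G)^\times}\,\frac{Y}{\log Y}\qquad(Y\to\infty),\tag{2.1}$$

where $c_K>0$ depends only on $K$.

Call $\gamma \bmod G$ *unitary* if for each multiple $W$ of $G$ there is $\zeta\equiv\gamma\bmod G$ with $|\zeta|^2\equiv1\bmod W$. In that case $\bar\gamma\equiv\gamma^{-1}\bmod G$.

Throughout this section we fix $K$, a unitary class $\gamma\bmod G$, and arcs $I_1,\dots,I_N$ of positive length. Let $\rho_j(p)\le12$ be the number of prime elements with

$$|\varpi|^2=p,\qquad\varpi\equiv\gamma\bmod G,\qquad\arg\varpi\in I_j,$$

and let $\mathcal Q_j:=\{p\mid\rho_j(p)>0\}$. The letter $P$ denotes a prime tending to infinity, and $o(1)$ refers to this limit.

**2.2. The selection theorem.** We do not try to make given polynomials take values in the sets $\mathcal Q_j$. Instead we offer $J$ candidates for each $j$. The essential point is that $J$ is fixed *before* the candidates are chosen.

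**2.2.1. Theorem.** *There exist an integer $J$ and, for each large prime $P$, a positive multiple $W=W(P)\le\log\log P$ of $G$, with the following property.*

*Fix pairwise disjoint $J$-element sets $B_1,\dots,B_N\subset\mathbf Z\smallsetminus\{0,1\}$ and a number $0<\eta<1$. Put*

$$\Omega:=\{(m,a)\in\mathbf Z^2\mid 0\le m\le\eta P,\ \ 0\le m+a\le\eta P\}.$$

*For each large $P$, let $\mathcal F$ be a set of at most $(\log P)^{1/4}$ polynomials $Wm+e(a)$, where $e\in\mathbf Z[a]$ and $\deg e\le1$. Assume that:*

*(i) each $e$ satisfies $|e(a)|\le P\log P$ for $|a|\le P$;*

*(ii) for each $\beta\in B_1\cup\dots\cup B_N$ a member*

$$F_\beta=W(m+\beta a+c_\beta)+1,\qquad c_\beta=c_\beta(P)\in\mathbf Z,$$

*of $\mathcal F$ is given, and $\sqrt P\le m+\beta a+c_\beta<P$ on $\Omega$.*

*Then there is $c>0$ such that, for each large $P$, one can find $\beta_j\in B_j$ and at least $cP^2(\log P)^{-N}$ points of $\Omega$ at which $F_{\beta_j}\in\mathcal Q_j$ for all $j$, while the value of every other member of $\mathcal F$ is not a norm.*

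The proof occupies the rest of this section.

**2.3. The majorant and transference.** Put

$$r:=N+2,\qquad s_0:=r\,2^{r-1},\qquad\theta:=\frac1{20s_0},\qquad Z:=P^\theta .$$

Let $w=w(P)$ tend to infinity sufficiently slowly, and put

$$W_0:=\prod_{p\le w}p,\qquad W:=8GW_0,\qquad\lambda_Z(x):=\sum_{k\mid x,\ 1\le k\le Z}\mu(k)\log(Z/k).$$

We may assume $W\le\log\log P$. With $\phi$ denoting Euler's function, $\phi(W)/W=\phi(W_0)/W_0$ for large $P$. We write $\mathbf E$ for the mean over variables in $\mathbf Z/P$.

For a real function $h$ of $r-1$ such variables, the *cut norm* $\|h\|_\square$ is the supremum of $|\mathbf E\,h\chi_1\cdots\chi_{r-1}|$, where $\chi_i$ takes values in $[0,1]$ and is independent of the $i$-th variable. For a function of one variable, $\|h\|_\square$ means the cut norm of $h(x_1+\dots+x_{r-1})$.

We quote three results.

**(A)** ([GrTa08], Proposition 9.5.) Let $\psi_1,\dots,\psi_s$ be integral affine forms on $\mathbf Z^t$ whose linear parts are fixed, non-zero and pairwise non-proportional. On a box with sides at least $Z^{10s}$, the mean of $\prod_i\lambda_Z(W_0\psi_i+1)^2$ equals
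$$(1+o(1))\big(W_0\log Z/\phi(W_0)\big)^s,$$
uniformly in the box and in the constant terms. How slowly $w$ must grow depends only on $s,t,\theta$.

**(B)** (Dense model theorem, [CoFoZh14], Theorem 5.1.) If $0\le f\le\nu$ on $\mathbf Z/P$ and $\|\nu-1\|_\square=o(1)$, then there is $\tilde f:\mathbf Z/P\to[0,1]$ with $\|f-\tilde f\|_\square=o(1)$.

**(C)** (Counting lemma, [CoFoZh15], Theorem 2.17; see also [CoFoZh14], sec. 6.) For $1\le i\le r$, let $\nu_i,g_i,\tilde g_i$ be functions of $(x_k)_{k\ne i}$, where $x\in(\mathbf Z/P)^r$. Assume $0\le g_i\le\nu_i$, $0\le\tilde g_i\le1$ and $\|g_i-\tilde g_i\|_\square=o(1)$. Assume also that every subproduct of

$$\prod_{i=1}^r\ \prod_{\omega\in\{0,1\}^{\{1,\dots,r\}\smallsetminus\{i\}}}\nu_i\big((x_k^{(\omega_k)})_{k\ne i}\big)\tag{2.2}$$

has mean $1+o(1)$ over the $2r$ variables $x_k^{(0)},x_k^{(1)}$. Then $\mathbf E\prod g_i=\mathbf E\prod\tilde g_i+o(1)$.

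Identify $\mathbf Z/P$ with $\{0,\dots,P-1\}$ and define

$$\nu(y):=\frac{\phi(W)}{W\log Z}\,\lambda_Z(Wy+1)^2 .$$

The next lemma follows [GrTa08], Proposition 9.8. We include the argument because $\theta$ must not depend on the size of the coefficients.

**2.3.1. Lemma.** *For forms as in (A), with $s\le s_0$ and $t\le2r$, we have $\mathbf E\prod_i\nu(\psi_i)=1+o(1)$, uniformly in the constant terms. Moreover, $\|\nu-1\|_\square=o(1)$.*

**Proof.** Fix a large integer $Q$ and divide $\{0,\dots,P-1\}^t$ into $Q^t$ nearly equal boxes. For large $P$ their sides exceed $P^{1/2}=Z^{10s_0}$.

On all but $O(Q^{t-1})$ boxes, each $\psi_i$ stays in one interval $[v_iP,(v_i+1)P)$ with $v_i\in\mathbf Z$. Applying (A) to the forms $8G(\psi_i-v_iP)$, we see that the mean over such a box is $1+o(1)$.

On each remaining box, every $\psi_i$ meets at most two such intervals. Bounding $\nu(\psi_i)$ by the sum of the two corresponding expressions shows that the mean is at most $2^s+o(1)$. The total mean is therefore $1+O(1/Q)+o(1)$, and $Q$ is arbitrary.

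Finally, $r-1$ applications of the Cauchy–Schwarz inequality give

$$\|\nu-1\|_\square^{2^{r-1}}\le\mathbf E\prod_{\omega\in\{0,1\}^{r-1}}(\nu-1)\big(x_1^{(\omega_1)}+\dots+x_{r-1}^{(\omega_{r-1})}\big).$$

Expanding the product and using the first assertion, we find that the right side is $o(1)$. ∎

**2.4. Weights on the sets $\mathcal Q_j$.** We next place under $\nu$ functions which are evenly distributed in intervals and progressions.

**2.4.1. Lemma.** *There is $0<\delta<1$, depending only on the data of sec. 2.1, with the following property. If $w$ grows slowly enough, there are functions $0\le f_j\le\min(\nu,\log P)$, supported on $\{y\mid Wy+1\in\mathcal Q_j\}$, such that*

$$\frac1P\sum_{0\le y<\tau P,\ \ y\equiv y_0\ (D)}f_j(y)=\frac{\delta\tau}{D}+o(1)\tag{2.3}$$

*for all fixed $0<\tau\le1$, $D\ge1$ and $y_0$.*

**Proof.** Let $\sigma$ be the proportion of classes $\zeta\in(\mathcal O/W)^\times$ with $\zeta\equiv\gamma\bmod G$ and $|\zeta|^2\equiv1\bmod W$. Since $\gamma$ is unitary, these classes form a non-empty fibre of a homomorphism to $(\mathcal O/G)^\times\times(\mathbf Z/W)^\times$. Hence $\sigma\phi(W)\ge G^{-2}$.

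Suppose that $w\ge D$, so that every prime factor of $D$ divides $W$. For each prime $p\mid W$, the number $1+Wy_0$ has a $p$-adic square root congruent to $1$ modulo $W/2$. For $p=2$ this uses $8\mid W$. So there is an integer $b\equiv1\bmod G$ with $b^2\equiv1+Wy_0\bmod WD$.

Multiplication by $b$ shows that the proportion of classes in $(\mathcal O/WD)^\times$ satisfying

$$\zeta\equiv\gamma\bmod G,\qquad|\zeta|^2\equiv1+Wy_0\bmod WD$$

does not depend on $y_0$. It therefore equals $\sigma/D$. For fixed $w\ge D$, (2.1) gives

$$\sum_{0\le y<\tau P,\ \ y\equiv y_0\ (D)}\rho_j(Wy+1)=(1+o(1))\,c_K|I_j|\,\frac\sigma D\,\frac{\tau WP}{\log P}.\tag{2.4}$$

By a diagonal argument, (2.4) still holds for all $D,y_0$ and all rational $\tau$ when $w\to\infty$ slowly enough. Monotonicity extends it to all $\tau$.

Now put

$$\delta:=\frac{c_K\,\theta\,\min_j|I_j|}{12\,G^2},\qquad\kappa_j:=\frac{\delta}{c_K\,\theta\,|I_j|\,\sigma\phi(W)}\le\frac1{12},$$

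decreasing $\delta$ if necessary so that $\delta<1$. Define

$$f_j(y):=\kappa_j\,\frac{\phi(W)}W\,(\log Z)\,\rho_j(Wy+1)\quad\text{for }Z<y<P,$$

and $f_j(y):=0$ otherwise. For a prime $p>Z$ we have $\lambda_Z(p)=\log Z$. Hence $f_j\le\nu$, and clearly $f_j\le\log P$. The terms with $y\le Z$ are negligible, so (2.3) follows from (2.4). ∎

This fixes $W(P)$. We also fix an integer

$$J\ge16N/\delta^2 .$$

By (B), choose $\tilde f_j:\mathbf Z/P\to[0,1]$ with $\|f_j-\tilde f_j\|_\square=o(1)$.

**2.5. Averaging over the candidates.** Let $B_j,\eta,c_\beta$ be as in Theorem 2.2.1, and let $\chi$ be the indicator of $[0,\eta P]$ in $\mathbf Z/P$. Reduction modulo $P$ identifies $\Omega$ with the support of $\chi(m)\chi(m+a)$.

**2.5.1. Lemma.** *Put $h:=\tilde f_j-\delta$. For distinct $\beta,\beta'\in B_j$,*

$$\mathbf E_{m,a}\ \chi(m)\chi(m+a)\,h(m+\beta a+c_\beta)\,h(m+\beta'a+c_{\beta'})=o(1).$$

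**Proof.** Write $\mathrm e(x):=\exp(2\pi ix)$. The indicator of $[0,\eta]\subset\mathbf R/\mathbf Z$ is the $L^1$-limit of its Fejér means, and $|h|\le1$. So it suffices to prove the assertion with $\chi(m)\chi(m+a)$ replaced by $\mathrm e((vm+v'a)/P)$, for fixed integers $v,v'$.

Take the two arguments of $h$ as new variables on $(\mathbf Z/P)^2$. The mean then factors, and its modulus is at most $|\mathbf E_y\,h(y)\mathrm e(\xi y/P)|$, where

$$(\beta-\beta')\,\xi\equiv v'-\beta'v\bmod P .$$

With $D:=|\beta-\beta'|$, this says that $\xi/P=A/D+b/(DP)$ for an integer $A$ and a fixed integer $b$. On $0\le y<P$, the function $\mathrm e(\xi y/P)$ is thus a $D$-periodic function of modulus one times a fixed continuous function of $y/P$. By (2.3),

$$\mathbf E_y\,(f_j(y)-\delta)\,\mathrm e(\xi y/P)=o(1).$$

It remains to replace $f_j$ by $\tilde f_j$. A character evaluated at $x_1+\dots+x_{r-1}$ is a product of two functions of modulus one, the first independent of $x_1$ and the second independent of $x_2$. Splitting each of them into four $[0,1]$-valued parts, we see that every Fourier coefficient of $f_j-\tilde f_j$ is at most $16\|f_j-\tilde f_j\|_\square=o(1)$ in modulus. ∎

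**2.5.2. Lemma.** *For each large $P$ there are $\beta_j\in B_j$ such that $F_{\beta_j}\in\mathcal Q_j$ holds for all $j$ on at least $\frac14\eta^2(\delta/2)^NP^2(\log P)^{-N}$ points of $\Omega$.*

**Proof.** Put

$$U_j(m,a):=\frac1J\sum_{\beta\in B_j}\tilde f_j(m+\beta a+c_\beta).$$

By Lemma 2.5.1, the mean of $(U_j-\delta)^2$ over $\Omega$ is at most $1/J+o(1)$. By Chebyshev's inequality, the proportion of $\Omega$ on which some $U_j$ is less than $\delta/2$ is at most $4N/(J\delta^2)+o(1)\le1/4+o(1)$. Expanding $\prod U_j$, we find $\beta_j\in B_j$ with

$$\mathbf E_{m,a}\ \chi(m)\chi(m+a)\prod_{j=1}^N\tilde f_j(m+\beta_ja+c_{\beta_j})\ge\frac12\eta^2(\delta/2)^N.\tag{2.5}$$

There are only $J^N$ possible tuples $(\beta_j)$, so in what follows we may regard the tuple as fixed. Put $\beta_{N+1}:=0$ and $\beta_{N+2}:=1$, and substitute

$$m=\sum_{k=1}^r\beta_kx_k,\qquad a=-\sum_{k=1}^rx_k .$$

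This is a surjective linear map $(\mathbf Z/P)^r\to(\mathbf Z/P)^2$. The form

$$m+\beta_ia=\sum_k(\beta_k-\beta_i)x_k$$

omits $x_i$, and its other coefficients are invertible modulo $P$.

For $i\le N$, let $g_i,\tilde g_i,\nu_i$ be $f_i,\tilde f_i,\nu$ evaluated at $m+\beta_ia+c_{\beta_i}$. For $i>N$, let $g_i=\tilde g_i=\chi(m+\beta_ia)$ and $\nu_i=1$. Invertible affine changes of single variables preserve the cut norm, so $\|g_i-\tilde g_i\|_\square=o(1)$. The forms occurring in (2.2) involve different sets of variables, so Lemma 2.3.1 applies to them.

By (C), replacing $\tilde f_j$ by $f_j$ changes the left side of (2.5) by $o(1)$. Finally, $f_j\le\log P$, and by (ii) each integer $m+\beta_ja+c_{\beta_j}$ with $(m,a)\in\Omega$ is its own least residue modulo $P$. This gives the asserted count. ∎

**2.6. Removing the unwanted norms.** We use the upper bound sieve ([HalRi74], Theorem 2.2). Take an interval of length $Y\ge z\ge2$, and remove $\omega(p)\le\min(A,p-1)$ residue classes for each prime $p\le z$. Then $O_A\big(Y\prod_{p\le z}(1-\omega(p)/p)\big)$ integers remain.

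**2.6.1. Lemma.** *Let $e_0,\dots,e_N$ be distinct integers with $|e_i|\le P\log P$. The number of integers $m\in[0,P]$ for which $Wm+e_0$ is a norm and $Wm+e_1,\dots,Wm+e_N$ are primes greater than $\sqrt P$ is*

$$O_{K,N}\big(P(\log P)^{-N-1/3}\big).$$

**Proof.** At most one $m$ gives $Wm+e_0=0$. A positive norm can be written as $t^2y$, where $y$ has no prime factor inert in $K$.

The number of positive integers up to $2P\log P$ that are divisible by $t^2$ for some $t>(\log P)^{N+2}$ is $O(P(\log P)^{-N-1})$. So we need only consider $t\le(\log P)^{N+2}$.

For given $t$, the integer $m$ lies in one of at most $W$ classes modulo $t^2$. In each class write $m=m_1+t^2m'$, with $0\le m_1<t^2$ and $0\le m'\le P/t^2$. Put

$$\Delta:=tW\prod_{i<j}|e_i-e_j|\le P^{O(1)}.$$

For a prime $N+1<p\le P^{1/3}$ not dividing $\Delta$, the integer $m'$ avoids $N$ distinct classes modulo $p$. If $p$ is inert, it avoids $N+1$ classes.

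The reciprocals of the inert primes up to $z$ sum to $\frac12\log\log z+O_K(1)$. Also $\sum_{p\mid\Delta}1/p\le\log\log\log P+O_N(1)$. The sieve therefore leaves

$$O\big(Pt^{-2}(\log P)^{-N-1/2}(\log\log P)^{N+1}\big)$$

values of $m'$. Multiplying by $W\le\log\log P$ and summing over $t$ proves the lemma. ∎

**2.6.2. Proof of Theorem 2.2.1.** Take the $\beta_j$ and the points given by Lemma 2.5.2. Let $F$ be another member of $\mathcal F$.

The pairwise differences of $F,F_{\beta_1},\dots,F_{\beta_N}$ are non-zero polynomials in $a$ of degree at most one. The values of $a$ at which one of them vanishes account for $O(P)$ points of $\Omega$. For each of the other $O(P)$ values, Lemma 2.6.1 applies. Hence $F$ is a norm on only $O(P^2(\log P)^{-N-1/3})$ of our points.

Summing over the at most $(\log P)^{1/4}$ choices of $F$, we lose $o(P^2(\log P)^{-N})$ points. ∎

## 3. Shells and the asymptotic bound

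In secs. 3.1–3.4, $\Pi=S+\Lambda$ is arithmetic and $X=\{x_1,\dots,x_N\}$ is the code to be approximated. We put $d:=n-2$.

**3.1. Coordinates adapted to the packing.** Translations and dilations of $\Pi$ do not change its family of shells. So we may assume that $0\in S$ and that scalar products on $V:=\mathbf Q\Lambda$ are rational. We first show how to avoid the translates of $\Lambda$ which do not lie in $V$.

**3.1.1. Lemma.** *For $s\in\mathbf R^n\smallsetminus V$ there are $0\ne v_s\in V$ and $h_s\in\mathbf Q$ such that*

$$x\in V,\ \ |s+x|^2\in\mathbf Q\quad\Longrightarrow\quad\langle v_s,x\rangle=h_s .$$

**Proof.** In a basis of $V$, some coordinate of $s$ is irrational. Choose a $\mathbf Q$-linear map $\partial:\mathbf R\to\mathbf Q$ which kills $1$ but not this coordinate. Let $v_s$ be obtained by applying $\partial$ to the coordinates of $s$. Applying $\partial$ to the rational number $|s|^2+2\langle s,x\rangle+|x|^2$ gives $\partial(|s|^2)+2\langle v_s,x\rangle=0$. ∎

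Choose an orthogonal basis of $V$ whose first vector is not orthogonal to any $v_s$, $s\in S\smallsetminus V$. Dilate so that this vector has length one. The square of the dilation factor is rational, so the preceding properties persist, with rescaled $v_s$ and $h_s$.

The first two basis vectors span a rational plane isometric to an imaginary quadratic field $K$, the first vector corresponding to $1$. After multiplying the other basis vectors by integers, we obtain

$$V=K\oplus\mathbf Q^d,\qquad|(z,y)|^2=|z|^2+\sum_{i=1}^db_iy_i^2,\qquad b_i\in\mathbf Z_{>0}.$$

The *orthonormal coordinates* of $(z,y)$ are $(z,(\sqrt{b_i}\,y_i)_i)\in\mathbf C\times\mathbf R^d$.

Put $L:=\mathcal O\oplus\mathbf Z^d$. Dilate $\Pi$ by a suitable integer, keeping $V$, $L$ and the $v_s$, and rescaling the $h_s$. Then, for some integer $g\ge1$,

$$gL\subset\Lambda\subset\Pi\cap V\subset L.\tag{3.1}$$

**3.2. Spheres whose lattice points lie on few circles.** Take a large prime $\ell$, inert in $K$ and not dividing $2gb_1\cdots b_d$. We may assume, for every $s\in S\smallsetminus V$, that $h_s$ and all elements of $\langle v_s,L\rangle$ are $\ell$-integral, and that $\langle v_s,(1,0)\rangle$ is an $\ell$-adic unit.

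The elements of norm one in $\mathcal O/\ell=\mathbf F_{\ell^2}$ form a cyclic group of order $\ell+1$. At most $(72N)^2$ of them have order $\le72N$. Each congruence $\langle v_s,(\gamma,0)\rangle\equiv0\bmod\ell$ defines a line, which contains at most two of them.

Since $\ell$ is large, some element of norm one avoids all these exceptions. By Hilbert's Theorem 90 it is the class of $\vartheta/\bar\vartheta$ for some $\vartheta\in\mathcal O$ prime to $\ell$. Put $G:=g\ell^2$ and choose $\gamma\in\mathcal O$ with

$$\gamma\equiv1\bmod g,\qquad\gamma\equiv\vartheta/\bar\vartheta\bmod\ell^2 .$$

This class is unitary. Indeed, given a multiple $W$ of $G$, take $\zeta\equiv\vartheta/\bar\vartheta$ modulo the $\ell$-part of $W$ and $\zeta\equiv1$ modulo the rest.

**3.2.1. Lemma.** *Let $\epsilon$ be a unit of $\mathcal O$, and $e$ an integer with $|e-1|\le6N$. If $\epsilon\gamma^e\equiv\gamma\bmod\ell$, then $e=1$ and $\epsilon=1$.*

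*In particular, a prime element $\varpi\equiv\gamma\bmod\ell$ is the only element of norm $|\varpi|^2$ in its class modulo $\ell$.*

**Proof.** We have $\gamma^{12(e-1)}\equiv1\bmod\ell$, and the order of $\gamma$ exceeds $72N$. So $e=1$. Then $\ell$ divides $\epsilon-1$, and $|\epsilon-1|\le2<\ell$ gives $\epsilon=1$.

The elements of norm $|\varpi|^2$ are the $\epsilon\varpi$ and $\epsilon\bar\varpi$. Their classes are $\epsilon\gamma^{\pm1}$, so the second assertion follows from the first. ∎

Let $q_1,\dots,q_d$ be distinct primes different from $\ell$. Let $a_i$ be integers with $q_i\nmid a_i$, and let $m_0$ be a positive integer. Consider the sphere $\Sigma$ with centre and radius given by

$$x_0:=\Big(-\frac\gamma\ell,\ \Big(\frac{a_i}{2b_iq_i}\Big)_i\Big)\in V,\qquad u^2:=\frac{m_0}{\ell^2}+\sum_i\frac{a_i^2}{4b_iq_i^2}.\tag{3.2}$$

**3.2.2. Lemma.** *a) $\Sigma\cap\Pi\subset L$.*

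*b) The points of $\Sigma\cap L$ are exactly the points $\big((\zeta-\gamma)/\ell,\ (q_ik_i)_i\big)$ with $\zeta\in\mathcal O$, $k\in\mathbf Z^d$ and*

$$\zeta\equiv\gamma\bmod\ell,\qquad|\zeta|^2=\Phi_k:=m_0+\ell^2\sum_i(a_ik_i-b_iq_i^2k_i^2).\tag{3.3}$$

*c) Such a point belongs to $\Pi$ if $\zeta\equiv\gamma\bmod G$ and $k\in g\mathbf Z^d$.*

**Proof.** a) Suppose that $s+x\in\Sigma$ with $s\in S\smallsetminus V$ and $x\in\Lambda$. Lemma 3.1.1 gives $\langle v_s,x_0\rangle=\langle v_s,x\rangle-h_s$, which is $\ell$-integral. But by the choice of $\gamma$, the number $\langle v_s,x_0\rangle$ has $\ell$ in its denominator. So $\Sigma\cap\Pi\subset V$, and (3.1) applies.

b) The equation of $\Sigma$ is

$$|\ell z+\gamma|^2=m_0+\ell^2\sum_i\Big(\frac{a_iy_i}{q_i}-b_iy_i^2\Big).$$

For $(z,y)\in L$ the left side is an integer. The $q_i$ are distinct primes and $q_i\nmid\ell a_i$, so $q_i\mid y_i$ for all $i$. Now put $y_i=q_ik_i$ and $\zeta=\ell z+\gamma$.

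c) The point lies in $gL$. ∎

For the point $x$ attached to $(\zeta,k)$, the complex coordinate of $x-x_0$ is $\zeta/\ell$.

**3.3. Proof of Theorem 1.3.1 a) in the plane.** Here $d=0$ and $x_j\in\mathbf C$. By (2.1), choose prime elements $\varpi_1,\dots,\varpi_N\equiv\gamma^3\bmod G$ with $2\arg\varpi_j$ close to $\arg x_j$. Then choose a prime element $\varpi_0\equiv\gamma^{3N-5}\bmod G$ with argument close to $\sum_{j\ge1}\arg\varpi_j$. We take all $N+1$ norms distinct, and put

$$m_0:=|\varpi_0\varpi_1\cdots\varpi_N|^2 .$$

An element of norm $m_0$ is a unit $\epsilon$ times a product containing one of $\varpi_i,\bar\varpi_i$ for each $i$. Suppose that exactly $t$ of the factors with $i\ge1$ are unconjugated. The class of the element modulo $G$ is then $\epsilon\gamma^e$, where

$$e=6t-5\ \text{ if $\varpi_0$ is used},\qquad e=6(t-N)+5\ \text{ if $\bar\varpi_0$ is used}.$$

In both cases $|e-1|\le6N$. We have $e=1$ only in the first case, with $t=1$. By Lemma 3.2.1, the solutions of (3.3) are therefore exactly

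$$\zeta_j=\varpi_0\,\varpi_j\prod_{1\le i\le N,\ i\ne j}\bar\varpi_i,\qquad j=1,\dots,N .$$

They satisfy $\zeta_j\equiv\gamma\bmod G$, and $\arg\zeta_j$ is as close to $\arg x_j$ as we wish. By Lemma 3.2.2, the shell consists of the $N$ points $\zeta_j/|\zeta_j|$. ∎

**3.4. Proof of Theorem 1.3.1 a) for $n\ge3$.** Write $x_j=(z_j,t_j)\in\mathbf C\times\mathbf R^d$ in orthonormal coordinates. After a small perturbation of $X$ we may assume that all $z_j\ne0$, that is, $|t_j|<1$. For small $\varepsilon>0$ we construct an $N$-point shell which tends to $X$ as $\varepsilon\to0$. Estimates $O(\varepsilon)$ hold for large $P$, with constants depending only on $n$.

*Step 1: the candidates.* Let $I_j$ be the arc of length $\varepsilon$ centred at $\arg z_j$. Theorem 2.2.1 provides $J$ and $W(P)$.

Take $H$ large. Then for each $j$ we can choose $J$ vectors $\kappa\in\mathbf Z^d$, the *candidates for $x_j$*, with

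$$|\kappa|<H,\qquad|\kappa/H-t_j|<\varepsilon,\qquad\kappa\equiv(1,\dots,1)\bmod\ell,$$

in such a way that the $NJ$ first coordinates $\kappa_1$ are distinct and different from $0$ and $1$. The congruence will be needed only in sec. 3.5.

Label each candidate by $\beta:=\kappa_1$, and let $B_j$ be the set of labels of the candidates for $x_j$. Choose $\eta>0$ such that, for all candidates,

$$(1+H^2)\,\eta<\min\Big\{\varepsilon,\ \frac14\Big(1-\frac{|\kappa|^2}{H^2}\Big)\Big\}.\tag{3.4}$$

Since $|\beta|\le H^2$, we have $|m+\beta a|\le(1+H^2)\eta P$ on $\Omega$. So the inequalities in (ii) of Theorem 2.2.1 hold for large $P$ as soon as

$$c_\beta=\Big(1-\frac{|\kappa|^2}{H^2}+o(1)\Big)\frac P2 .\tag{3.5}$$

*Step 2: the spheres.* Put $W_1:=W/\ell^2$, which is a multiple of $g$, and $T:=\sqrt{W_1P/2}$. By the prime number theorem there are distinct primes

$$q_i=(1+o(1))\,\frac{T}{HW_1\sqrt{b_i}}=P^{1/2+o(1)}.\tag{3.6}$$

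For $(m,a)\in\Omega$, take in (3.2)

$$m_0:=W(m+\lfloor P/2\rfloor)+1,\qquad a_1:=a .$$

The integers $a_i\in[1,q_i)$ for $i\ge2$ will be fixed in Step 3.

The real orthonormal coordinates of $x_0$ are $a_i/(2\sqrt{b_i}\,q_i)$. The first has modulus at most $(1+o(1))\eta HT=O(\varepsilon)T$, and the others are bounded. Also $u=(1+O(\varepsilon))T$. Hence every point $(z,y)$ of $\Sigma$ has $\sqrt{b_i}\,|y_i|\le(1+O(\varepsilon))T$. By (3.6), every solution of (3.3) has $k$ in the box

$$\mathcal K:=\{k\in\mathbf Z^d\mid |k_i|\le2HW_1\text{ for all }i\},\qquad\operatorname{card}\mathcal K=O((\log\log P)^d).$$

*Step 3: the polynomials.* Regard $\Phi_k$, $k\in\mathcal K$, as a polynomial in $(m,a)$. It has the form $Wm+e(a)$, with $e(a)=O(WP)$ for $|a|\le P$. This gives (i).

The coefficient of $a$ in $\Phi_k$ is $\ell^2k_1$. If $k\ne k'$ and $k_1=k_1'$, the identity $\Phi_k=\Phi_{k'}$ confines $(a_2,\dots,a_d)$ to an affine hyperplane. There are $O((\log\log P)^{2d})$ such hyperplanes, and each contains a proportion at most $P^{-1/2+o(1)}$ of the allowed tuples. Fix a tuple outside all of them. Then the $\Phi_k$, $k\in\mathcal K$, are pairwise distinct. Let $\mathcal F$ be the set of these polynomials.

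For a candidate $\kappa$ with label $\beta$, we have $\Phi_{W_1\kappa}=W(m+\beta a+c_\beta)+1$, where

$$c_\beta=\lfloor P/2\rfloor+\sum_{i\ge2}a_i\kappa_i-W_1\sum_{i\ge1}b_iq_i^2\kappa_i^2 .$$

By (3.6), $W_1b_iq_i^2=(1+o(1))P/(2H^2)$. So (3.5) holds, and we take $F_\beta:=\Phi_{W_1\kappa}$.

*Step 4: the shell.* Theorem 2.2.1 selects one candidate $\kappa^{(j)}$ for each $x_j$, together with at least $cP^2(\log P)^{-N}$ points of $\Omega$. At most $P^{3/2+o(1)}$ points of $\Omega$ have $q_1\mid a$. So we can choose one of the selected points with $q_1\nmid a$, and Lemma 3.2.2 applies.

For $k=W_1\kappa^{(j)}$ we have $\Phi_k=|\varpi_j|^2$, where $\varpi_j\equiv\gamma\bmod G$ is a prime element with argument in $I_j$. By Lemma 3.2.1, it is the only solution $\zeta$ of (3.3) for this $k$. For all other $k\in\mathcal K$, the number $\Phi_k$ is not a norm.

Thus $\Sigma\cap L$ has exactly $N$ points. By parts a) and c) of Lemma 3.2.2, it equals $\Sigma\cap\Pi$.

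The $j$-th point of the shell is a unit vector whose complex coordinate has argument in $I_j$. Its real coordinates are

$$\frac1u\Big(\sqrt{b_i}\,q_iW_1\kappa_i^{(j)}-\frac{a_i}{2\sqrt{b_i}\,q_i}\Big)=\frac{\kappa_i^{(j)}}H+O(\varepsilon)=(t_j)_i+O(\varepsilon).$$

It therefore tends to $x_j$ as $\varepsilon\to0$. ∎

**3.5. Central shells: proof of Theorem 1.3.2.** Let $X=\{\pm x_1,\dots,\pm x_N\}$ have $2N$ points. Take $K=\mathbf Q(\sqrt{-1})$ and $g=1$. Choose $\ell,\gamma$ as in sec. 3.2, with no vectors $v_s$.

Given positive integers $A_1,\dots,A_d$ divisible by $\ell$, embed

$$\Lambda:=\mathbf Z\cdot(\gamma,1,\dots,1)+\ell\,(\mathcal O\oplus\mathbf Z^d)$$

in $\mathbf C\times\mathbf R^d$ by $(\zeta,k)\mapsto(\zeta,(\sqrt{A_i}\,k_i)_i)$. The image is an integral lattice.

A vector congruent to $t(\gamma,1,\dots,1)$ modulo $\ell$ has squared length congruent to $t^2$. So if $m_0\equiv1\bmod\ell$, the vectors of squared length $m_0$ form the disjoint union $Y\cup(-Y)$, where $Y$ is the set of solutions of

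$$\zeta\equiv\gamma,\quad k\equiv(1,\dots,1)\bmod\ell,\qquad|\zeta|^2=\Psi_k:=m_0-\sum_iA_ik_i^2 .\tag{3.7}$$

For $n=2$, the integer $m_0$ of sec. 3.3 is congruent to $1$ modulo $\ell$. We saw there that $Y=\{\zeta_1,\dots,\zeta_N\}$, as required.

For $n\ge3$, perturb the $x_j$ and choose the candidates and $\eta$ as in sec. 3.4. This time label the candidates by $\beta:=\kappa_1^2$. Distinct integers congruent to $1$ modulo $\ell$ have distinct squares. So the labels are again distinct, different from $0$ and $1$, and at most $H^2$.

With $A:=\lfloor P/(2H^2)\rfloor$ and $(m,a)\in\Omega$, put

$$m_0:=W(m+\lfloor P/2\rfloor)+1,\qquad A_1:=W(A-a),\qquad A_i:=W(A+a_i)\quad(i\ge2),$$

where $1\le a_i\le\sqrt P$. By (3.4), the $A_i$ are positive and $\sqrt{A_i/m_0}=(1+O(\varepsilon))/H$. So every solution of (3.7) has all $|k_i|\le2H$. Moreover,

$$\Psi_k=W\Big(m+k_1^2\,a+\lfloor P/2\rfloor-A|k|^2-\sum_{i\ge2}a_ik_i^2\Big)+1 .$$

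Let $\mathcal F$ consist of the $\Psi_k$ with $|k_i|\le2H$ and $k\equiv(1,\dots,1)\bmod\ell$. On this bounded set of vectors the map $k\mapsto(k_i^2)_i$ is injective. So the $\Psi_k$ are distinct once $(a_2,\dots,a_d)$ is chosen outside a bounded number of hyperplanes. Condition (i) is clear, and (3.5) holds with $F_\beta:=\Psi_\kappa$.

Theorem 2.2.1 and Lemma 3.2.1 now give $(m,a)$ for which $Y$ consists of exactly $N$ points $(\varpi_j,\kappa^{(j)})$, with $\arg\varpi_j\in I_j$. After embedding and division by $\sqrt{m_0}$, the real part of the $j$-th point is $t_j+O(\varepsilon)$. So this point tends to $x_j$ as $\varepsilon\to0$. ∎

**3.6. Packings which are not arithmetic: proof of Theorem 1.3.1 b).** Choose a basis of $\Lambda$, and dilate so that its first vector has length one. Let $Q$ be the Gram form. Some coefficient of $Q$ is irrational. Choose a $\mathbf Q$-linear map $\partial:\mathbf R\to\mathbf Q$ which kills $1$ but not this coefficient.

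Apply $\partial$ to polynomials coefficientwise. The form $\partial Q$ is non-zero, but its first diagonal coefficient vanishes. So it is not proportional to $Q$.

The points of $s+\Lambda$ on a given sphere correspond to the zeros in $\mathbf Z^n$ of a real quadratic polynomial $F$ with quadratic part $Q$. These are also zeros of $\partial F$. A quadratic polynomial vanishing on a sphere is a scalar multiple of its equation, so $\partial F$ does not vanish on the whole sphere.

The shell is therefore contained in $\operatorname{card}S$ real algebraic subsets of $S^{n-1}$. Each of them has dimension at most $n-2$ and is defined by two quadratic equations. By Wongkew's theorem [Wo93], the $\rho$-neighbourhood in $\mathbf R^n$ of such a set has volume $O_n(\rho^2)$ for $0<\rho\le1$.

The open balls of radius $\rho=\sin(\varphi/2)$ around the points of the shell are disjoint. Hence the shell has $O_n(\operatorname{card}S\cdot\rho^{2-n})$ points. ∎

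For almost all lattices the shells are much smaller still. The following is a form of the classical fact that the Delaunay cells of a generic lattice are simplices.

**3.6.1. Lemma.** *If the Gram coefficients $g_{ij}$, $i\le j$, of a lattice in $\mathbf R^n$ are linearly independent over $\mathbf Q$, then each of its shells has at most $n+1$ points.*

**Proof.** Otherwise some sphere contains a minimal affinely dependent set of lattice points $y_1,\dots,y_t$, with $t\ge3$. There are non-zero rational $\mu_i$ with $\sum\mu_i=0$ and $\sum\mu_iy_i=0$. The equation of the sphere gives $\sum\mu_i|y_i|^2=0$. By the independence of the $g_{ij}$, it follows that $\sum\mu_if(y_i)=0$ for every polynomial $f$ of degree at most two.

By minimality, for $k=2,3$ there is an affine function $f_k$ which equals $1$ at $y_1$ and vanishes at all $y_i$ with $i\ne1,k$. Taking $f=f_2f_3$ gives $\mu_1=0$, a contradiction. ∎

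**3.7. Code points of shells: proof of Corollary 1.3.3.** Codes which are $\varepsilon$-close have the same rate, and the minimal angle depends continuously on the points.

In case a), Theorem 1.3.1 a) therefore shows that the closure of $\mathcal P(\mathcal C)$ contains the code point of every code with $n\ge2$. This includes the code points above the asymptotic bound. Dimension one contributes only the point $(1,\pi)$. Thus

$$\mathcal P(\mathcal C)\subset\mathcal P\subset\overline{\mathcal P(\mathcal C)}\cup\{(1,\pi)\}.$$

Neither taking the closure nor adding one point changes the set of accumulation points. Hence $\mathcal A(\mathcal C)=\mathcal A$, and the equalities for $\mathcal U$ and $\alpha$ follow. The same argument, with Theorem 1.3.2, proves the assertion about antipodal codes.

In case b), Lemma 3.6.1 shows that the rates have the form $n^{-1}\log_2N$ with $N\le n+1$. These numbers accumulate only at $0$. So $\mathcal A(\mathcal C)$ lies in countably many lines $R=\text{const}$, and $\mathcal U(\mathcal C)$ is empty. ∎
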